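# The Size of Pure Dynamic Programs for Score–Uncertainty Decision Boundaries

Claude

*Autonomous unpublished manuscript*

## Abstract

A classifier that reports a score and an uncertainty can use a separate score threshold at each uncertainty level. For $K$ uncertainty levels with $L$ equal-weight score bins each, Arora et al. (2023) maximize recall under a precision bound with a dynamic program (DP) of size $O(K^2L^2)$. Their DP is *pure*: it is a fixed network of max and plus operations on cumulative positive counts. We determine, up to small factors, how far such programs can be improved. Fix the precision bound $\sigma$, let $K,L\ge2$, and allow a one-sided additive error equal to a fraction $\delta\in[1/(KL),\sigma/2]$ of the hold-out set. With $\Lambda=\min(L,1/\delta)$, we prove that size $O(K\Lambda/\delta)$ suffices and that size $\Omega(K^{1-\varepsilon}\Lambda/(\delta\log\Lambda))$ is necessary, for every fixed $\varepsilon>0$. Exact pure DPs need size $\Omega(K^{2-\varepsilon}L^2)$. The lower bounds use no complexity assumption. They hold even if positivity is monotone in the score, in which case sorting solves the problem in near-linear time.

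## 1 Introduction

Decisions such as blocking a payment require high precision, so their decision boundary is tuned on a hold-out set. Arora et al. (2023) showed that recall can improve when this boundary depends on uncertainty as well as score. They divide the hold-out set into a $K\times L$ grid and select one score threshold per uncertainty level. For bins of equal weight, they give an exact DP of size $O(K^2L^2)$, called EW-DPMT. They also give a heuristic, MIST, that uses isotonic regression and sorting in time $O(KL\log KL)$.

The quadratic cost of EW-DPMT is noticeable: its reported running time grows from 8 seconds on a $3\times100$ grid to over three hours on an $11\times1000$ grid. A better recursion might merge levels in several orders, share subproblems between these orders, or keep only a few table entries. It might also exploit the monotonicity of positivity in the score that their Bayesian analysis suggests. We study three questions.

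**RQ1:** Can a different max-plus recursion be substantially smaller than EW-DPMT?

**RQ2:** How much can be saved by tolerating a small error?

**RQ3:** Does monotone positivity help such recursions?

Intuitively, an addition can be used without loss only by boundaries that have two prescribed partial sums. We draw a random boundary whose correlations come from the DP itself. If the DP has $n$ similar ways to continue a computation, these alternatives spread each of the two sums over a range proportional to $\sqrt n$. The success probability of each alternative then scales as $1/n$, which cancels the benefit of having $n$ of them.

**Contributions.** The following hold for pure DPs on equal-weight grids with $K,L\ge2$, at a fixed precision bound $\sigma$.

1. For $1/(KL)\le\delta\le\sigma/2$, error $\delta$ requires size $\Omega(K^{1-\varepsilon}\Lambda/(\delta\log\Lambda))$ (Theorem 4.1).
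2. Exact solution requires size $\Omega(K^{2-\varepsilon}L^2)$. Thus EW-DPMT is optimal among pure DPs up to a factor $O(K^\varepsilon)$ (Corollary 4.2).
3. Both bounds hold even if correctness is required only for monotone positivity.
4. A standard rounding scheme attains size $O(K\Lambda/\delta)$, so the first bound is tight up to a factor $O(K^\varepsilon\log\Lambda)$ (Theorem 5.1).

## 2 Related Work

**Pure Dynamic Programming.** Pure DPs are also called tropical circuits (Jerrum & Snir, 1982; Jukna, 2015). Classical monotone arguments give a quadratic lower bound for the exact convolution of two sequences (Schnorr, 1976), which corresponds to $K=2$. Markov (1962) proved a quadratic bound for threshold functions in monotone switching networks, which read one variable at a time. Our DPs may combine arbitrary subproblems. Jukna & Seiwert (2020) study one-sided multiplicative approximation by tropical circuits. We adopt their one-sided requirement, with additive error.

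**Convolution and Knapsack.** EW-DPMT computes a $K$-fold $(\max,+)$ convolution. Zhou (2026) computes this convolution in randomized time $\tilde O(KL^2\sqrt{\min(K,L)})$. Pawlewicz (2026) and Vaughn (2026) give fast algorithms for a single budget. These algorithms are not pure DPs. Zhou also gives a lower bound of roughly $KL^2$ under the $(\min,+)$-convolution hypothesis, which Alman & Vassilevska Williams (2026) have since refuted. We know of no published bound for pure DPs that approaches $K^2L^2$ in both parameters, or that determines their size at a given additive error.

**Inputs Chosen Against a Circuit.** The closest proof strategy is that of Raz et al. (2008) and Alon et al. (2020) for multilinear circuits. They find a partition that unbalances many sets associated with a circuit. There, the value to avoid on a set is about half its size. Here the DP chooses the values and may make errors. Our Gaussian sum of indicator vectors resembles the signed sum of normals in Bang's (1951) plank theorem. We localize it by coordinate sampling, as in Indyk & Motwani (1998).

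## 3 The Boundary Problem for Pure DPs

**Notation.** Let $[K]=\{1,\dots,K\}$. For a vector $z$, write $z(S)=\sum_{i\in S}z_i$ and $|z|=z([K])$. Logarithms are natural.

We measure counts in units of one bin. Bin $(i,j)$ has positivity rate $p(i,j)\in[0,1]$, and $\pi(i,j)$ is the sum of the rates of the $j$ highest-score bins of level $i$. An input $p$ is *monotone* if its rates are nondecreasing in the score within every level.

A boundary $y\in\{0,\dots,L\}^K$ selects the $y_i$ highest-score bins of level $i$. Define

$$
\mathrm{TP}(y)=\sum_i\pi(i,y_i),\qquad R(M)=\max_{|y|\le M}\mathrm{TP}(y),\qquad \mathrm{OPT}_\sigma=\max_{\mathrm{TP}(y)\ge\sigma|y|}\mathrm{TP}(y).
$$

The equal-weight 2D Binned Decision Boundary problem of Arora et al. asks for a boundary attaining $\mathrm{OPT}_\sigma$.

**Pure DP.** A pure DP is a directed acyclic graph. Each input node holds $0$ or some $\pi(i,j)$ with $j\ge1$. Every other node computes the maximum or the sum of two children. Some nodes are designated as outputs $\hat R(M)$, for any collection of integer budgets $M\ge0$. The *size* is the number of nodes. The graph may depend on $K,L,\sigma,\delta$, but not on $p$.

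**Accuracy.** The DP is *$\delta$-accurate at $\sigma$* on an input if both of the following hold:

- **(A1)** Every output satisfies $\hat R(M)\le R(M)$.
- **(A2)** Some output satisfies $\hat R(M)\ge\max(\sigma M,\mathrm{OPT}_\sigma)-\delta KL$.

Thus the DP never overstates what a budget can achieve, and one output meets both the precision bound and the optimal recall up to the allowed error. Selecting that output is free. The table computed by EW-DPMT is a pure DP that is $0$-accurate at every $\sigma$.

## 4 Lower Bounds

**Theorem 4.1.** *For every $\varepsilon>0$ and $\sigma\in(0,1]$ there is $c>0$ with the following property. Let $K,L\ge2$, let $1/(KL)\le\delta\le\sigma/2$, and put $\Lambda=\min(L,1/\delta)$. Every pure DP that is $\delta$-accurate at $\sigma$ on all monotone inputs has size at least*

$$
cK^{-\varepsilon}\max\left\{\frac{K\Lambda}{\delta\log\Lambda},\ \frac1{\delta^2}\right\}.
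$$

Taking $\delta=1/(KL)$ answers RQ1. If this value exceeds $\sigma/2$, then $KL$ is bounded and the next statement is trivial.

**Corollary 4.2.** *Fix $\varepsilon>0$ and $\sigma\in(0,1]$. For $K,L\ge2$, every pure DP that is $0$-accurate at $\sigma$ on all monotone inputs has size $\Omega(K^{2-\varepsilon}L^2)$.*

**Monotone positivity (RQ3).** On monotone inputs, $R(M)$ is the sum of the $M$ largest rates. Sorting therefore finds the whole curve in time $O(KL\log KL)$. The corollary shows that no max-plus recursion on cumulative counts can match this. Its proof uses only the rates $0,\sigma,1$, so it also applies to integer counts whenever $\sigma$ times the bin size is an integer.

**Proof outline.** Appendix A shows that, for every boundary in a coarse grid, the DP has a long computation path on which it loses almost nothing. Appendix B constructs a random boundary from the DP. Appendix C shows that a small DP is unlikely to have such a path for this boundary. Appendix D chooses the parameters.

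## 5 A Nearly Matching Algorithm

Rounding tables in a merge tree is a standard technique for knapsack problems (see, e.g., Chan, 2018). Together with Theorem 4.1, it answers RQ2.

**Theorem 5.1.** *For $1/(KL)\le\delta\le1$, there is a pure DP of size $O(K\Lambda/\delta)$ that is $\delta$-accurate at every $\sigma$ on every input.*

**Algorithm 1: Rounded merge tree.**

1. Pad with all-zero levels to a power of two $K'<2K$. Place the levels at the leaves of a complete binary tree.
2. Let $\ell_0\ge0$ be the least integer with $2^{\ell_0}L\ge1/\delta$. Put $g_\ell=1$ for $\ell<\ell_0$, and $g_\ell=\lceil\delta2^\ell L\,2^{-(\ell-\ell_0)/4}/16\rceil$ otherwise.
3. At a node $w$ of height $\ell$, keep an entry $F_w(t)$ for each multiple $t\in[0,2^\ell L]$ of $g_\ell$.
4. At the leaf for level $i$, set $F_w(t)=\pi(i,t)$. At a node with children $w_1,w_2$, set $F_w(t)=\max_{t_1+t_2\le t}[F_{w_1}(t_1)+F_{w_2}(t_2)]$, taken over the stored entries.
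5. Output the root table.

The analysis is in Appendix E.

## 6 Conclusion

We determined the size of pure DPs for equal-weight boundary selection up to a factor $O(K^\varepsilon\log\Lambda)$, and up to $O(K^\varepsilon)$ in the exact case. The bounds concern this model only, and the constant $c$, which comes from Ramsey's theorem, is very small. Open directions include (a) removing the remaining factors, (b) allowing two-sided error, and (c) treating networks that read individual bin counts in place of cumulative counts.

## Appendix A: Structure of Accurate DPs

Throughout Appendices A–D, fix a DP as in Theorem 4.1. Delete all nodes that feed no output, and let $s$ be the remaining size.

### A.1 Parse trees and their errors

For a node $v$, let $A_v$ be the set of levels whose variables occur at or below $v$. Let $d_v$ be the value of $v$ when $p\equiv1$. By (A1), $d_v\le M$ if $v$ is the output $\hat R(M)$.

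The two children of a sum node have disjoint sets $A$. Indeed, suppose both contain level $i$. Give rate $1$ to the highest-score bin of that level and rate $0$ to all other bins. Then some output is at least $2$, contrary to (A1).

A *parse tree* starts at an output, keeps both children of each sum node, and keeps one child of each max node. It has at most one leaf from each level. It therefore defines a boundary $y$, where $y_i=j$ if $\pi(i,j)$ is a leaf and $y_i=0$ if level $i$ has no leaf. The value of an output is the maximum of $\mathrm{TP}(y)$ over its parse trees. By disjointness, if $v$ is in the parse tree, then every leaf whose level lies in $A_v$ is at or below $v$.

For $p\equiv\sigma$, condition (A2) gives a parse tree of value at least $\sigma KL/2$. Each leaf contributes at most $\sigma L$, so

$$
s\ge K/2.\tag{1}
$$

Now fix an integer $1\le J\le L-1$, and put

$$
g=\Big\lfloor\frac L{J+1}\Big\rfloor\ge\frac L{4J},\qquad E=\frac{2\delta KL}\sigma,\qquad\text{so that}\qquad\frac Eg\le\frac{8\delta KJ}\sigma.\tag{2}
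$$

For $x\in\{1,\dots,J+1\}^K$, give rate $\sigma$ to the bins selected by the boundary $gx$, and rate $0$ to the others. This input is monotone and has $\mathrm{OPT}_\sigma=\sigma g|x|$. By (A2), some output $o=\hat R(M)$ has a parse tree whose boundary $y$ satisfies

$$
\sum_i\min(gx_i,y_i)\ge\max(M,g|x|)-E/2.
$$

Fix one such tree for each $x$. Since $d_o\le M$,

$$
\|gx-y\|_1+d_o-|y|=g|x|+d_o-2\sum_i\min(gx_i,y_i)\le E.\tag{3}
$$

As $d_o\ge|y|$ and every $x_i\ge1$, at most $E/g$ levels have no leaf. For a node $v$ of the tree, define

$$
\mathrm{err}(v)=\sum_{i\in A_v}|gx_i-y_i|+\big(d_v-y(A_v)\big).
$$

The second term is zero at leaves, and both terms are additive at sum nodes. At a max node $v$ with chosen child $u$, both terms are at least their values at $u$. We say that the levels of $A_v\setminus A_u$ are *dropped* at $v$. Each has $y_i=0$ and adds at least $g$ to the first term.

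The *cost* of a node is its error minus the errors of its children in the tree. Costs are nonnegative and sum to at most $E$, by (3). A node that drops a level costs at least $g$. For $u$ below $v$, the triangle inequality gives

$$
|g\,x(A_v\setminus A_u)-(d_v-d_u)|\le\mathrm{err}(v)-\mathrm{err}(u),\qquad|g\,x(A_v)-d_v|\le\mathrm{err}(v)\le E.\tag{4}
$$

**Lemma A.1.** $s\ge\min\{L,\sigma/(17\delta K)\}^2$.

*Proof.* Take $J=\min\{L-1,\lfloor\sigma/(17\delta K)\rfloor\}$. The claim is trivial if $J=0$. Otherwise $E<g/2$, so every level has a leaf and none is dropped.

A lowest tree node with $|A_v|\ge2$ is then a sum node whose children have sets $\{i\}$ and $\{i'\}$. By (4), this node determines $x_i$ and $x_{i'}$. Each node thus serves at most a fraction $(J+1)^{-2}$ of the vectors $x$, and $s\ge(J+1)^2$. ∎

### A.2 Parameters and localization

We fix the following constants, which depend only on $\varepsilon$. Let $q=\lceil2/\varepsilon\rceil$, $r=6q$ and $B=64r$. By Ramsey's theorem, choose $D$ so that every coloring of the pairs of $[D]$ with $(2q+1)^2$ colors has a monochromatic set of size $3r$. Put

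$$
\lambda=\frac1{16D^3B^{2r+1}},\qquad\gamma=\lambda^{D+1}.
$$

Until the end of Appendix C, the letters $c,C$ denote positive constants depending only on $\varepsilon$, and $K$ is sufficiently large in terms of $\varepsilon$. We also fix an integer $k$ with

$$
1/\gamma\le k\le K/2,\qquad\delta kJ\le\gamma\sigma/1600.\tag{5}
$$

Set $h=k/\gamma$ and $Q=\min\{K,400h\log s\}$. By (2) and (5), $E/g\le K/(200h)$.

**Classes.** There is a set $Y\subseteq[K]$ with $|Y|\le K/(100h)$ such that, for all nodes $u,v$,

$$
A_u\cap Y=A_v\cap Y\quad\Longrightarrow\quad|A_u\triangle A_v|\le Q.
$$

If $Q=K$, take $Y=\emptyset$. Otherwise, sample $\lfloor K/(100h)\rfloor\ge K/(200h)$ levels uniformly and independently. A pair at distance greater than $Q$ agrees on the sample with probability at most $e^{-Q/(200h)}=s^{-2}$, and there are fewer than $s^2$ pairs.

Group the nodes into *classes* according to $A_v\cap Y$. Choose one representative in each class, and write $A_v^*$ for the level set of the representative of $v$.

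**Steps.** A *step* is a pair $e=(v,u)$ consisting of a sum node and one of its children. Its class is the class of $u$. There are at most $2s$ steps.

The *load* of a level $i$ is the number of steps $(v,u)$ with $i\in A_u\triangle A_u^*$. The loads sum to at most $2sQ$. Hence the set $X$ of levels with load at most

$$
W=8sQ/K
$$

has size at least $3K/4$. For a step $e=(v,u)$, put

$$
U_e=A_v\cap X,\qquad S_e=A_u\cap X,\qquad T_e=U_e\setminus S_e.
$$

None of these objects depends on $x$.

### A.3 Every boundary has a path of small loss

**Lemma A.2.** *The parse tree of every $x$ contains a downward path with the following properties.*

1. *The error decreases by less than $g/2$ along the path, and all its nodes are in one class.*
2. *For some $a\in\{0,\dots,K\}$ and $h'\in\{k,h\}$, the quantity $z(v)=|A_v\cap X|-a$ is at least $h'$ at the top and at most $\gamma h'$ at the bottom.*
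3. *Consecutive nodes $v,u$ of the path satisfy $z(u)\ge z(v)/2$.*

*Proof.* The *weight* of a subtree is its number of leaves with level in $X$. The whole tree has weight at least $3K/4-E/g\ge K/2$. Call a node *big* if its subtree has weight at least $k$. Let $n\ge1$ be the number of big nodes with no big child. Each of them has weight less than $2k$.

We first find at least $K/(40h)$ node-disjoint *regions*. If $n\ge K/(40h)$, take the subtrees of these $n$ nodes.

Otherwise, the nodes with exactly one big child form at most $2n$ maximal paths. Weight at least $K/2-2kn$ hangs off these paths, in subtrees of weight less than $k$. Cut each path greedily into stretches with hanging weight in $[h,2h)$, leaving a remainder of weight less than $h$. A region is a stretch together with its hanging subtrees. The number of regions is at least

$$
\frac{K/2-2kn-2hn}{2h}\ge\frac K{5h}.
$$

In either case, at most $2E/g\le K/(100h)$ regions have total cost at least $g/2$. At most $|Y|\le K/(100h)$ regions contain a leaf with level in $Y$. Choose a region of neither kind. No level is dropped in it.

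If this region is a subtree, follow a heaviest child from its root down to a leaf, and take $a=0$ and $h'=k$. Here $z$ equals the weight, and it ends at $1\le\gamma k$.

If the region comes from a stretch, use the stretch followed by the big child $w$ of its last node. Take $a=|A_w\cap X|-k$ and $h'=h$. Then $z$ starts at $h+k$ or more, ends at $k=\gamma h$, and decreases by less than $k$ at each move.

Both paths satisfy properties 2 and 3. Property 1 follows from the choice of the region. ∎

Fix one such path for each $x$, together with its parameters $a,h'$, and call it the *run* of $x$. The run drops no level, so $z$ changes only at its steps.

## Appendix B: The Hard Distribution

For a step $e=(v,u)$, let $\psi_e\in\mathbb R^X$ be the restriction of $\mathbf 1_{A_u}-\mathbf 1_{A_u^*}$ to $X$. Define

$$
\Gamma=I+\frac1W\sum_e\psi_e\psi_e^{\top},\qquad\eta^{-2}=200\log K,
$$

and draw $Z\sim\mathcal N(0,\eta^2\Gamma)$. The load bound gives $\Gamma_{ii}\le2$. Therefore

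$$
\Pr(\|Z\|_\infty>1/4)\le2Ke^{-1/(64\eta^2)}\le1/2.
$$

Discard the outcome if $\|Z\|_\infty>1/4$. Otherwise, draw independently

$$
x_i=1+\mathrm{Binomial}(J,\tfrac12+Z_i)\qquad(i\in X),
$$

and set $x_i=1$ for $i\notin X$. This defines a measure $\mu$ on $\{1,\dots,J+1\}^K$ of total mass at least $1/2$.

**Lemma B.1.** *Let $G$ be the matrix whose rows are the indicator vectors of $2r$ disjoint nonempty subsets of $X$. The $\mu$-measure of the vectors $x$ with prescribed sums on these subsets is at most*

$$
C(\eta J)^{-2r}\det(G\Gamma G^\top)^{-1/2}.
$$

*Proof.* Let $V$ be a sum of $n$ independent Bernoulli variables with parameters in $[1/4,3/4]$. Its characteristic function has modulus at most $(1-\frac34\sin^2(\theta/2))^{n/2}$. By Fourier inversion, each value of $V$ has probability at most $C/\sqrt{n+1}$.

For $n\ge1$, split the variables into two nearly equal halves. If $V=t$, then one half deviates from its mean by at least $|t-\mathbb EV|/2$. Apply Chebyshev's inequality to that half and the preceding bound to the other. This gives

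$$
\Pr(V=t)\le\frac C{\sqrt n\,\big(1+(t-\mathbb EV)^2/n\big)}.
$$

Given a retained $Z$, the sums over the $2r$ subsets are independent. For a subset $P$, apply this bound to $V=x(P)-|P|$, with $n=J|P|$ and $\mathbb EV=n/2+JZ(P)$. As a function of $Z(P)\in\mathbb R$, the bound has integral at most $C/J$. Integrate the product of these $2r$ functions against the density of $GZ$, which is at most $\eta^{-2r}\det(G\Gamma G^\top)^{-1/2}$. ∎

## Appendix C: Runs Are Unlikely in a Small DP

### C.1 Selecting steps from a run

Given $a$ and $h'$, put $n_i=\lambda^ih'$ for $i\in[D]$. A step $e$ has *scale* $i$ if

$$
a+n_i\le|S_e|<|U_e|\le a+8n_i.
$$

For a step $e$ of scale $i$, define two kinds of families, using only steps in the class of $e$:

$$
\begin{aligned}
\mathrm{Down}(e,t)&=\{f\text{ of scale }t:U_f\subseteq S_e\}&&(t>i),\\
\mathrm{Up}(e,t)&=\{f\text{ of scale }t:U_e\subseteq S_f\}&&(t<i).
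\end{aligned}
$$

These families range over the whole DP. The *mean vector* of a nonempty family $F$ is $|F|^{-1}\sum_{f\in F}\mathbf 1_{S_f}\in[0,1]^X$. Two facts follow from the definitions.

- **(M1)** The mean vector of $\mathrm{Down}(e,t)$ vanishes outside $S_e$ and has total mass at least $a+n_t$.
- **(M2)** The mean vector of $\mathrm{Up}(e,t)$ equals $1$ on $U_e$ and has mass at most $8n_t$ outside $U_e$.

Put $\omega(F)=\max\{|F|/W,1/K\}$. Since $2s/W\le K$, we have $\omega(F)\in[1/K,K]$. Let $\bar\omega(F)$ be $\omega(F)$ rounded up to an integer power of $K^{1/q}$. It takes at most $2q+1$ values.

A *type* consists of $a$, $h'$, two possible values $\alpha,\beta$ of $\bar\omega$, and indices

$$
i_1^-<i_1<i_1^+<i_2^-<\dots<i_r^-<i_r<i_r^+\quad\text{in }[D].
$$

There are at most $CK$ types. A tuple of steps $(e_1,\dots,e_r)$ is *good* for a type if it satisfies the following conditions, wherever the indices exist.

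- **(G1)** All its steps are in one class, $e_j$ has scale $i_j$, and $U_{e_{j+1}}\subseteq S_{e_j}$.
- **(G2)** The families $\mathrm{Down}(e_j,i_j^+)$ and $\mathrm{Down}(e_j,i_{j+1})$ are nonempty and have $\bar\omega=\alpha$. The families $\mathrm{Up}(e_j,i_j^-)$ and $\mathrm{Up}(e_j,i_{j-1})$ are nonempty and have $\bar\omega=\beta$.
- **(G3)** Let $\mathbf u_j$ be the mean vector of $\mathrm{Up}(e_j,i_j^-)$. For $l<j$, its average over $T_{e_l}$ is at most $16D^3\lambda^{i_j^--i_l}$.

Goodness does not depend on $x$. Choosing the steps in forward order shows that a type has at most $2s(\alpha W)^{r-1}$ good tuples. Choosing them in reverse order gives $2s(\beta W)^{r-1}$. Take the geometric mean, and use $2s\le KW$ and $\alpha,\beta\ge1/K$. The number of good tuples of a type is then at most

$$
K^2W^r(\alpha\beta)^{r/2}.\tag{6}
$$

Say that a tuple *occurs* for $x$ if its steps lie on the run of $x$.

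**Lemma C.1.** *For every $x$,*

$$
\sum_{\text{types}}\ \sum_{\substack{\text{good tuples}\\\text{occurring for }x}}\ \prod_{j=1}^r\frac{|T_{e_j}|}{\lambda^Dk}\ \ge\ \frac12.
$$

*Proof.* Use the parameters $a,h'$ of the run. The quantity $z$ starts above $8n_1$, ends below $n_D$, and never falls by more than half. Its first value at most $8n_i$ therefore exceeds $4n_i$, and its last value at least $n_i$ is below $2n_i$. So the steps of scale $i$ on the run have $\sum_e|T_e|\ge n_i$.

Independently for each $i\in[D]$, choose one of these steps, $f_i$, with probability proportional to $|T_{f_i}|$. A given step $e$ is chosen with probability at most $|T_e|/n_i\le|T_e|/(\lambda^Dk)$. The chosen steps are nested and lie in one class. Hence $\mathrm{Down}(f_i,t)$ and $\mathrm{Up}(f_t,i)$ are nonempty for all $i<t$.

Fix $i<t<j$ and condition on $f_j$. The possible sets $T_{f_i}$ are disjoint and lie outside $U_{f_j}$. By (M2), the average over $T_{f_i}$ of the mean vector of $\mathrm{Up}(f_j,t)$ has expectation at most $8n_t/n_i$. By Markov's inequality and a union bound, with probability at least $1/2$ these averages are at most $16D^3\lambda^{t-i}$ for all triples $i<t<j$.

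On this event, color each pair $i<t$ by

$$
\big(\bar\omega(\mathrm{Down}(f_i,t)),\ \bar\omega(\mathrm{Up}(f_t,i))\big).
$$

A monochromatic set of size $3r$ defines a type for which $(f_{i_1},\dots,f_{i_r})$ is good. A union bound over types and tuples proves the claim. ∎

### C.2 The probability of one tuple

Fix a good tuple. Write

$$
T_j=T_{e_j},\qquad P_j=S_{e_j}\setminus U_{e_{j+1}}\ \ (j<r),\qquad P_r=S_{e_r}.
$$

These $2r$ sets are disjoint and nonempty. We have $|P_j|\ge n_{i_j}/2$ for every $j$, and $|P_j|\le8n_{i_j}$ for $j<r$.

Let $G$ have the indicator vectors of $T_1,P_1,\dots,T_r,P_r$ as its rows. Let $\mathbf v_j$ be the mean vector of $\mathrm{Down}(e_j,i_j^+)$, and define the square matrix

$$
H=G\,[\mathbf u_1,\mathbf v_1,\dots,\mathbf u_r,\mathbf v_r].
$$

**Lemma C.2.** $|\det H|\ge ck^r\prod_j|T_j|$.

*Proof.* Divide each row by the size of its set. This gives a matrix $\bar H$ of averages, with entries in $[0,1]$. It suffices to show that $|\det\bar H|\ge c$.

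*Diagonal entries.* The entry $(T_j,\mathbf u_j)$ is $1$, by (M2). The entry $(P_j,\mathbf v_j)$ is at least $\lambda^{i_j^+-i_j}/16$. For $j<r$, this holds because (M1) gives

$$
\mathbf v_j(P_j)\ge(a+n_{i_j^+})-(a+8n_{i_{j+1}})\ge n_{i_j^+}/2.
$$

For $j=r$, the entry is at least $(a+n_{i_r^+})/(a+8n_{i_r})\ge\lambda^{i_r^+-i_r}/8$.

*Entries above the diagonal.* In column $\mathbf v_j$ these vanish, by (M1). In column $\mathbf u_j$, the entries in rows $T_l$ and $P_l$ with $l<j$ are at most $16D^3\lambda^{i_j^--i_l}$. This follows from (G3) for $T_l$ and from (M2) for $P_l$.

*Rescaling.* Put $\tau_1=1$ and $\tau_{j+1}=B^2\lambda^{-(i_j^+-i_j)}\tau_j$. Multiply column $\mathbf u_j$ by $\tau_j$ and column $\mathbf v_j$ by $\tau_{j+1}/B$. The multipliers increase from left to right. For $l<j$, the ordering of the indices gives

$$
\tau_j/\tau_l\le B^{2r}\lambda^{-(i_j^--1-i_l)}.
$$

The rescaled matrix therefore has the following properties.

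- Row $T_l$ has diagonal entry $\tau_l$, and its earlier entries are at most $\tau_l/B$.
- Row $P_l$ has diagonal entry at least $B\tau_l/16$, and its earlier entries are at most $\tau_l$.
- In both rows, the later entries are at most $16D^3B^{2r}\lambda\tau_l=\tau_l/B$.

Since $B=64r$, the off-diagonal entries in each row sum to at most half the diagonal entry. After each row is divided by its diagonal entry, Gershgorin's theorem shows that every eigenvalue has modulus at least $1/2$. Undoing the scalings gives

$$
|\det\bar H|\ge2^{-2r}\prod_j\frac{\lambda^{i_j^+-i_j}}{16}\ge c.\qquad∎
$$

**Lemma C.3.** *The set of $x$ for which a given good tuple occurs has $\mu$-measure at most*

$$
\frac{CK^{2+r/q}}{(\eta J)^{2r}(\alpha\beta)^{r/2}\,k^r\prod_j|T_j|}.
$$

*Proof.* Suppose the tuple occurs for $x$. The error decreases by less than $g/2$ along the run, and $x_i=1$ outside $X$. So the first inequality of (4) determines the integers $x(T_1),x(P_1),\dots,x(T_r)$ from the tuple alone. The second inequality leaves at most $2E/g+1\le K$ values for $x(P_r)$. By Lemma B.1, the measure is at most

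$$
CK(\eta J)^{-2r}\det(G\Gamma G^\top)^{-1/2}.\tag{7}
$$

Let $\chi$ be the indicator vector, restricted to $X$, of the representative set of the tuple's class. Consider a nonempty family $F$ in this class, with mean vector $\mathbf f$. The average of $\psi_e$ over $F$ is $\mathbf f-\chi$. Jensen's inequality and $\|\mathbf f-\chi\|_2^2\le K$ give, respectively,

$$
\Gamma\succeq\frac{|F|}W(\mathbf f-\chi)(\mathbf f-\chi)^\top,\qquad\Gamma\succeq I\succeq\frac1K(\mathbf f-\chi)(\mathbf f-\chi)^\top.
$$

Put $\Gamma'=\Gamma+K\chi\chi^\top$. We have $\mathbf f\mathbf f^\top\preceq2(\mathbf f-\chi)(\mathbf f-\chi)^\top+2\chi\chi^\top$ and $\omega(F)\le K$. Hence $\omega(F)\mathbf f\mathbf f^\top\preceq2\Gamma'$. Average this over the $2r$ families that define the vectors $\mathbf u_j$ and $\mathbf v_j$. By (G2),

$$
\Gamma'\succeq\frac{K^{-1/q}}{4r}\sum_j\big(\beta\,\mathbf u_j\mathbf u_j^\top+\alpha\,\mathbf v_j\mathbf v_j^\top\big),
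$$

and therefore

$$
\det(G\Gamma'G^\top)\ge cK^{-2r/q}(\alpha\beta)^r(\det H)^2.
$$

Finally, $\Gamma\succeq I$, and $G^\top(GG^\top)^{-1}G$ is an orthogonal projection. The rank-one determinant formula thus gives

$$
\frac{\det(G\Gamma'G^\top)}{\det(G\Gamma G^\top)}=1+K(G\chi)^\top(G\Gamma G^\top)^{-1}G\chi\le1+K\|\chi\|_2^2\le2K^2.
$$

Substitute these two estimates and Lemma C.2 into (7). ∎

### C.3 Counting all tuples

**Lemma C.4.** *Under (5), and for $K$ sufficiently large in terms of $\varepsilon$, we have $sQ\ge K^{1-\varepsilon}k^2J^2$.*

*Proof.* Integrate Lemma C.1 against $\mu$. Then use Lemma C.3, the count (6), and the bound $CK$ on the number of types. The factors $|T_j|$ and $(\alpha\beta)^{r/2}$ cancel, leaving

$$
\frac14\le CK^5\left(\frac{WK^{1/q}}{\eta^2k^2J^2}\right)^r.
$$

If the lemma fails, then $W=8sQ/K\le8K^{-\varepsilon}k^2J^2$. Since $1/q\le\varepsilon/2$ and $r\varepsilon/2\ge6$, the right side is at most $C(\log K)^r/K$. This is a contradiction for large $K$. ∎

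## Appendix D: Proof of Theorem 4.1

Constants may now depend on $\sigma$ as well as $\varepsilon$. The assumptions imply $\Lambda\ge2$ and $\Lambda\le1/\delta\le K\Lambda$. Put $c_0=\gamma\sigma/1600$.

If $K$ is bounded by a constant, Lemma A.1 gives $s\ge c\Lambda^2$, which proves the theorem. If $\delta>c_0\gamma$, both claimed bounds are $O(K)$, and (1) suffices.

In the remaining case, choose

$$
J=\min\{L-1,\lfloor c_0\gamma/\delta\rfloor\},\qquad k=\lfloor c_0/(\delta J)\rfloor.
$$

Then $J\ge\max(1,c\Lambda)$. Since $1/\gamma$ is an integer, $k\ge1/\gamma$. We also have $c_0/(2\delta)\le kJ\le c_0/\delta$. If $J=L-1$, then $k\le2c_0/(\delta L)\le K/2$. Otherwise $k\le2/\gamma\le K/2$, because $K$ is large. So (5) holds.

Apply Lemma C.4 with each of the two upper bounds on $Q$. This gives

$$
s\ge K^{-\varepsilon}(kJ)^2\ge\frac{cK^{-\varepsilon}}{\delta^2},\qquad s\log s\ge\frac\gamma{400}K^{1-\varepsilon}kJ^2\ge\frac{cK^{1-\varepsilon}\Lambda}\delta.
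$$

We may assume $s\le K\Lambda/\delta$, since otherwise the theorem holds. Then

$$
\log s\le2\log(K\Lambda)\le CK^\varepsilon\log\Lambda.
$$

This proves the theorem with $2\varepsilon$ in place of $\varepsilon$, which suffices because $\varepsilon$ is arbitrary. ∎

## Appendix E: Proof of Theorem 5.1

**Accuracy.** Let $R_w(t)$ be the optimum with at most $t$ bins from the levels below $w$. Every entry satisfies $F_w(t)\le R_w(t)$, which gives (A1).

Let $\Delta_w$ be the sum of $g_\ell-1$ over all nodes in the subtree of $w$, each taken at its own height. Suppose $w$ has height $\ell$. For an integer $t\in[0,2^\ell L]$, let $t'$ be $t$ rounded down to a multiple of $g_\ell$. We claim that

$$
F_w(t')\ge R_w(t)-\Delta_w.
$$

Removing one bin loses at most $1$, so $R_w(t')\ge R_w(t)-(g_\ell-1)$. This settles the leaves. At an internal node, split $t'$ optimally between the children and apply induction. Their rounded budgets sum to at most $t'$, which proves the claim.

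At the root,

$$
\Delta_w\le\frac{\delta K'L}{16}\sum_{j\ge0}2^{-j/4}\le\delta KL.
$$

Take $t=|y^*|$ for an optimal boundary $y^*$. The output with budget $t'$ is at least $\mathrm{OPT}_\sigma-\delta KL$, and $\mathrm{OPT}_\sigma\ge\sigma t\ge\sigma t'$. This gives (A2).

**Size.** To merge two tables, form all pairwise sums, assign each to the least stored budget that admits it (if there is one), and take running maxima.

The tables at heights $\ell<\ell_0$ have $O(2^\ell L)$ entries. Such heights exist only if $\Lambda=L$, and they contribute

$$
O\Big(\sum_{\ell<\ell_0}K2^{\ell}L^2\Big)=O(KL/\delta)
$$

nodes. The tables at height $\ell_0+j$ have $O(2^{j/4}/\delta)$ entries. These heights contribute

$$
O\Big(\sum_{j\ge0}\frac K{2^{\ell_0+j}}\cdot\frac{2^{j/2}}{\delta^2}\Big)=O\Big(\frac K{2^{\ell_0}\delta^2}\Big)=O(K\Lambda/\delta),
$$

because $2^{\ell_0}\ge\max\{1,1/(\delta L)\}$. ∎
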